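\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\As}{\mathcal A^s_\theta}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\fD}{\mathfrak D_n}
\newcommand{\fC}{\mathfrak C_n}
\newcommand{\hf}{\widehat f}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Weight Decay Needs Depth to Adapt to the Data Distribution:\\ Sharp Rates at Every Depth and for All Convex Estimators}
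\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares over deep ReLU networks of limited size adapts both to the local regularity of a function and to the distribution of its inputs. On the tree-based class $\As$, Liu, Cheng and Liao proved the rate $n^{-2s/(2s+1)}$ up to logarithms. In this paper, we determine how much of this adaptivity survives when the size constraint is replaced by a penalty that is fixed before the data are seen. We consider a class of penalties that contains weight decay in arbitrarily wide ReLU networks with $L$ layers, on any fixed features. Its best worst-case rate over all data distributions is exactly $n^{-2s/(2s+1+2s/L)}$, and depth of order $\log n$ is necessary for the rate $n^{-2s/(2s+1)}$. For least squares with an arbitrary convex penalty or constraint, the best rate is exactly $n^{-2s/(3s+1)}$. Deep networks of limited size therefore outperform all such convex estimators by a polynomial factor. The lower bounds hold even if an oracle tunes the regularization level and selects among $\exp(n^c)$ penalties. The polynomial gaps disappear when the input density is bounded above and below.
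\end{abstract}

\section{Introduction}

A common explanation for the success of deep learning is that networks adapt to structure which the user has not specified. Deep ReLU networks attain nearly optimal regression rates for compositional functions \cite{SH}, for functions of inhomogeneous smoothness \cite{Suzuki} and for piecewise smooth functions \cite{IF}. Liu, Cheng and Liao \cite{LCL} added adaptivity to the data distribution $\rho$. They studied the class $\As$ of Binev et al.\ \cite{B1,B2}, in which regularity is measured by tree approximation in $L^2(\rho)$, so that a function may be rough where data are scarce. For all bounded densities, one least squares problem attains the rate $n^{-2s/(2s+1)}$ up to logarithms.

This result controls the network by counting its weights. In practice, networks are overparameterized and are controlled by weight decay. Many classical estimators also minimize one fixed objective, and a convex one. It is therefore natural to ask: \textit{Which fixed objectives can adapt to the data distribution, and what roles do depth and nonconvexity play?}

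We answer this question with sharp rates. Weight decay in a network with $L$ layers and unlimited width induces a penalty on functions that is subadditive and homogeneous of degree $2/L$. We call every penalty with these two properties a penalty of depth $L$. The squared errors on $\As$, in the worst case over $\rho$, are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Estimator & Rate\\
\hline
Any linear estimator, such as ridge regression ($L=1$) & $\gtrsim n^{-2s/(4s+1)}$\\
Best convex penalty or constraint & $\asymp n^{-2s/(3s+1)}$\\
Best penalty of depth $L\ge2$ & $\asymp n^{-2s/(2s+1+2s/L)}$\\
Deep network of limited size & $\lesssim n^{-2s/(2s+1)}\log^4n$\\
\hline
\end{tabular}
\end{center}
The first and last rows follow from known techniques. The two middle rows are new.

The exponent has a simple heuristic explanation. In a cell with $T$ observations, the average noise has size $T^{-1/2}$, and fitting it lowers the sum of squares by about one. To suppress it, a penalty must charge about one for a bump of height $T^{-1/2}$. At depth $L$ it then charges $T^{1/L}$ for a bump of height one. If the cell turns out to contain far fewer than $T^{1/L}$ observations, a true bump is not worth this price. The work in the proof is to establish this conflict for penalties that do not decompose over cells and that are selected after seeing the data.

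Our main contributions are the following.
\begin{enumerate}
\item We prove the lower bound $n^{-2s/(2s+1+2s/L)}$ for every penalty of depth $L$, with a constant independent of $L$, and a matching upper bound for each $L$. As a consequence, the rate $n^{-2s/(2s+1)}$ requires $L\gtrsim\log n$.
\item We prove that the rate for $L=2$ cannot be improved by any convex penalty or nested family of convex constraints.
\item We quantify the value of tuning. With a choice among $e^b$ convex penalties, where $b\le n^\beta$ and $\beta<1/(2s+1)$, the best rate is $\max\{n^{1/(3s+1)},b\}^{-2s}$ up to logarithms.
\item We show that the loss is caused by the data distribution. It is absent for nearly uniform densities, and it is already present for step functions in one dimension when the density may be small.
\end{enumerate}

In the literature, networks have mostly been compared with linear estimators \cite{Suzuki,IF,HS,PN}, following Donoho and Johnstone \cite{DJ}, or with particular series expansions \cite{SH,IF}. These comparisons leave open whether some convex regularizer does as well as a network. Convex limits of wide networks were studied in \cite{NTS,SESS,PN}, and the exponent $2/L$ for deep parallel networks appears in \cite{SESS,ZW}. Zhang and Wang \cite{ZW} proved an upper bound for parallel networks with weight decay on Besov classes, with an exponent within $O(1/L)$ of the optimal one. Our result shows that on $\As$ with unknown $\rho$, a loss of order $1/L$ is unavoidable.

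Lower bounds for convex estimators have been studied in high-dimensional regression. They cover coordinate-separable penalties \cite{ZWJ}, the preconditioned Lasso \cite{KKMR}, and convex penalties under Gaussian designs in proportional asymptotics \cite{CM}. Two earlier ideas are closest to ours. Bellec \cite{Bellec} formalized, for seminorm penalties and a given design, the conflict between suppressing noise and biasing large signals. Salakhutdinov and Srebro \cite{SS} showed that the unweighted trace norm suffers under nonuniform sampling. We play one design against another, which gives a polynomial lower bound for all penalties of a given type at once. To handle tuning we use the spread-set argument of Alweiss, Lovett, Wu and Zhang \cite{ALWZ}. Our upper bound uses depth-first ordering as in \cite{PSST}, multiwavelets \cite{Alpert} and offset complexities \cite{LRS}.

The paper is organized as follows. Section \ref{sec.notation} introduces the model, and Section \ref{sec.est} defines the estimators and gives examples. The main results are stated in Section \ref{sec.main} and proved in Section \ref{sec.proof}. Section \ref{sec.conclusion} concludes. Auxiliary results are proved in the appendix.

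\section{Notation and Preliminaries}
\label{sec.notation}

\subsection{Notation}
Let $X=[0,1]^d$. Functions on $X$ are real valued, Borel and defined at every point. We write $\chi_A$ for the indicator of $A$ and $[K]=\{1,\dots,K\}$. We observe
\[
y_i=f(x_i)+\xi_i,\qquad i=1,\dots,n,
\]
where $x_i\sim\rho$ and $\xi_i\sim\mathcal N(0,\sigma^2)$ are all independent and $\sigma>0$. We write $\|h\|_\rho=\|h\|_{L^2(\rho)}$ and $\|h\|_n^2=\frac1n\sum_ih(x_i)^2$. Besides the generalization error $\|g-f\|_\rho^2$, we use
\[
\cE(g)=\|g-f\|_\rho^2+\|g-f\|_n^2 ,
\]
which also counts the error at the training inputs.

The quantities $d,\sigma$ and the parameters $s,\theta,R_{\mathcal A},R,R_{\rm c}$ introduced below are fixed. Unless stated otherwise, the constants $c,C>0$ and those in $\lesssim$ and $\asymp$ depend only on them. They may change from line to line.

\subsection{Preliminaries}
Dyadic cubes are half open, except along the upper faces of $X$, so that the cubes of level $j$ (side $2^{-j}$) partition $X$. Fix an integer $\theta\ge0$. For a cube $Q$ of level $j$ with lower corner $r_Q$, define the features
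\[
\phi_{Q,\alpha}(x)=\big(2^j(x-r_Q)\big)^\alpha\chi_Q(x),\qquad|\alpha|\le\theta .
\]
They take values in $[0,1]$. Let $P_Q$ be a best approximation of $f\chi_Q$ in $L^2(\rho)$ from their span, and let $\delta_Q=\|\sum_{Q'}P_{Q'}-P_Q\|_\rho$, where $Q'$ runs over the children of $Q$. The tree $\cT(f,\eta)$ consists of the cubes with $\delta_Q>\eta$ and their ancestors. For $s>0$, the class $\As$ of \cite{B2,LCL} is defined by the finiteness of
\[
|f|_{\As}^{2/(2s+1)}=\sup_{\eta>0}\ \eta^{2/(2s+1)}\,\#\cT(f,\eta).
\]
We impose the same conditions on $f$ as \cite{LCL}.

\begin{assumption}\label{ass}
For given $R_{\mathcal A},R,R_{\rm c}>0$: (i) $|f|_{\As}\le R_{\mathcal A}$; (ii) $\|f\|_\infty\le R$; (iii) every $P_Q$ can be chosen with coefficients bounded by $R_{\rm c}$ in the features $\phi_{Q,\alpha}$.
\end{assumption}

Let $\cM$ be the set of pairs $(f,\rho)$ satisfying Assumption \ref{ass}, where $\rho$ is any probability measure on $X$. Let $\cM_{\rm ac}\subset\cM$ consist of the pairs in which $\rho$ has a density bounded by $2$. The setting of \cite{LCL} is that of bounded densities, and the setting of \cite{B1} is that of arbitrary $\rho$.

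A finite tree defines a partition of $X$, formed by the children of its nodes that are not themselves in the tree. The empty tree gives $\{X\}$. The next lemma is the thresholding estimate of \cite{B2}, restated in \cite[Section 3.1]{LCL}, with $\eta=R_{\mathcal A}V^{-(2s+1)/2}$.

\begin{lemma}\label{lem.approx}
For $(f,\rho)\in\cM$ and $V\ge1$, there is a tree with at most $V$ nodes such that $g^*=\sum_QP_Q$, summed over its partition, satisfies $\|f-g^*\|_\rho^2\le CV^{-2s}$.
\end{lemma}
This partition has at most $2^dV$ cubes, all of level at most $V$. By (iii), $\|g^*\|_\infty\le C$.

\section{Regularized estimators}
\label{sec.est}

\subsection{Penalties of Depth $L$ and Convex Estimators}
We consider minimizers of
\begin{equation}\label{eq.pen}
\sum_{i=1}^n(y_i-g(x_i))^2+\lambda J(g),\qquad\lambda>0,
\end{equation}
where $J$ maps functions on $X$ to $[0,\infty]$.

\begin{definition}
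Let $L\ge2$ be an integer. We call $J$ a \emph{penalty of depth $L$} if $J(0)=0$ and
\[
J(g+h)\le J(g)+J(h),\qquad J(tg)=t^{2/L}J(g)\qquad\text{for all }g,h\text{ and }t>0 .
\]
\end{definition}

\begin{definition}
Let $b\ge0$.
\begin{itemize}
\item[(a)] An estimator $\hf$ belongs to $\fD(L,b)$ if there is a list of at most $e^b$ penalties of depth $L$ such that, for every sample, $\hf$ minimizes \eqref{eq.pen} for some $J$ in the list and some $\lambda>0$.
\item[(b)] A \emph{chain} is a family of convex sets of functions that is totally ordered by inclusion. An estimator $\hf$ belongs to $\fC(b)$ if there is a list of at most $e^b$ chains such that, for every sample, $\hf$ minimizes the sum of squares over some member of one of the chains.
\end{itemize}
\end{definition}

The list may depend on $n$ and on the fixed parameters, but not on the sample or on $(f,\rho)$. All remaining choices, including that of the minimizer, may depend on the sample and even on $(f,\rho)$. We only require $\hf(x)$ to be jointly measurable in the sample and $x$. Our upper bounds make no use of $(f,\rho)$.

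A minimizer $\hf$ of \eqref{eq.pen} also minimizes the sum of squares over $\{J\le J(\hf)\}$. Hence every convex penalty, with any rule for choosing $\lambda$, gives an estimator in $\fC(0)$. Penalties of depth $2$ are convex, so $\fD(2,b)\subset\fC(b)$.

\subsection{Case Study of the Estimator Classes}

\begin{example}[Fully connected networks with weight decay]\label{ex.fc}
Consider networks
\[
g(x)=W_L\,\ReLU\big(W_{L-1}\cdots\ReLU(W_1x+v_1)\cdots+v_{L-1}\big)+v_L .
\]
Let $J(g)$ be the infimum of $\sum_l\|W_l\|_F^2$ over all such representations of $g$, of any width. Placing two networks side by side shows that $J$ is subadditive. Multiplying each $W_l$ by $t^{1/L}$ and each $v_l$ by $t^{l/L}$ shows that $J(tg)=t^{2/L}J(g)$. So $J$ has depth $L$.

Finite width suffices. If $n\ge2$ and every hidden layer has at least $n^2$ neurons, then each global minimizer of the squared loss with weight decay minimizes \eqref{eq.pen}. This is verified in Section \ref{sec.exproof}.
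\end{example}

\begin{example}[Other architectures and features]\label{ex.other}
The same two operations show that weight decay has depth $L$ for the parallel networks of \cite{ZW} with any number of branches, and when $x$ is replaced by any fixed feature map. An $\ell_1$ penalty on the weights has depth $2L$.

Conversely, let $J$ have depth $L$ and satisfy $J(-g)=J(g)$. Then $LJ$ is the weight decay cost of the deep diagonal network $\sum_kw_{k,1}\cdots w_{k,L}\,\varphi_k$ with features $\varphi_k\in\{J\le1\}$, because a coefficient $z$ costs $L|z|^{2/L}$ in this network.
\end{example}

\begin{example}[Convex estimators]
The class $\fC(0)$ contains kernel ridge regression with any fixed kernel, smoothing splines, total variation regularization, the Lasso with any fixed dictionary and weights, and two-layer networks of unlimited width with weight decay. Tuning a fixed number of further hyperparameters on grids of polynomial size corresponds to $b=O(\log n)$.
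\end{example}

\section{Sharp rates for regularized estimators}
\label{sec.main}

We state the lower bound in Subsection \ref{sec.lower}, the upper bounds in Subsection \ref{sec.upper}, and their consequences in Subsection \ref{sec.cases}. Throughout, $\omega_n=(\log_2n)^{1+1/(2s)}$.

\subsection{Lower Bound}\label{sec.lower}

\begin{theorem}[Lower bound]\label{thm.lower}
There are $c,n_0>0$, independent of $L$ and $b$, with the following property. Let $n\ge n_0$, $L\ge2$ and $0\le b\le n^{1/(2s+1)}/\omega_n$, and put
\[
V_n=\max\Big\{n^{\frac1{2s+1+2s/L}},\ b\,\omega_n\Big\}.
\]
Suppose that $\hf\in\fD(L,b)$, or that $L=2$ and $\hf\in\fC(b)$.
\begin{itemize}
\item[(a)] There is $(f,\rho)\in\cM_{\rm ac}$ such that $\PP\big(\cE(\hf)\ge cV_n^{-2s}\big)\ge1/2$.
\item[(b)] If $V_n^{2s+1}\le n/\log^2n$, there is $(f,\rho)\in\cM$, with $\rho$ finitely supported, such that $\PP\big(\|\hf-f\|_\rho^2\ge cV_n^{-2s}\big)\ge1/3$.
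\end{itemize}
\end{theorem}

Theorem \ref{thm.lower} is proved in Section \ref{sec.prooflower}. The error at the training inputs cannot be dropped from (a). Any estimator becomes a minimizer of \eqref{eq.pen} with $J=0$ after its values at the $x_i$ are changed to the $y_i$, and this does not affect its generalization error when $\rho$ has a density. Part (b) concerns the generalization error alone.

\subsection{Upper Bounds}\label{sec.upper}
Let $\Phi$ be the finite set of features $\phi_{Q,\alpha}$ of level at most $n$. For $0<p\le1$, define
\[
J_p(g)=\min\Big\{\sum_{\phi\in\Phi}|c_\phi|^p:\ g=\sum_{\phi\in\Phi}c_\phi\phi\Big\},
\]
with $J_p=\infty$ outside the span of $\Phi$.

\begin{theorem}[Upper bound]\label{thm.upper}
Fix $L\ge2$ and put $p=2/L$ and $V=n^{1/(2s+1+sp)}$. Then $J(g)=J_p(g)+V\|g\|_\infty^p$ is a penalty of depth $L$. With $\lambda=V^{sp}$, every measurable minimizer $\hf$ of \eqref{eq.pen} satisfies
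\[
\sup_{(f,\rho)\in\cM}\EE\,\cE(\hf)\le C_L\,n^{-\frac{2s}{2s+1+2s/L}},
\]
where $C_L$ depends only on $L$ and the fixed parameters.
\end{theorem}

Theorem \ref{thm.upper} is proved in Section \ref{sec.proofupper}. Together, the two theorems give exact orders with no logarithmic gap.

\begin{corollary}[Sharp rates]
Fix $L\ge2$. For large $n$ and $0\le b\le n^{1/(2s+1+2s/L)}/\omega_n$,
\[
\inf_{\hf\in\fD(L,b)}\ \sup_{\cM}\ \EE\|\hf-f\|_\rho^2\ \asymp\ \inf_{\hf\in\fD(L,b)}\ \sup_{\cM_{\rm ac}}\ \EE\,\cE(\hf)\ \asymp\ n^{-\frac{2s}{2s+1+2s/L}},
\]
with constants that may depend on $L$. For $0\le b\le n^{1/(3s+1)}/\omega_n$, the same two infima over $\fC(b)$ have order $n^{-2s/(3s+1)}$.
\end{corollary}

The next two propositions provide the points of comparison. They use standard arguments and are proved in Appendices \ref{app.size} and \ref{app.uniform}. Part (a) of the first is a version of \cite[Theorem 2]{LCL}, which we need for the error $\cE$ and for discrete $\rho$.

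\begin{proposition}[Size constraints]\label{prop.size}
(a) There is a ReLU architecture with $O(\log n)$ layers and $O(n^{1/(2s+1)}\log n)$ unrestricted weights, with output clipped to $[-R,R]$, such that any $\hf$ that minimizes the sum of squares over it up to an additive error $1$ satisfies
\[
\sup_{\cM}\EE\,\cE(\hf)\lesssim n^{-\frac{2s}{2s+1}}\log^4n .
\]
(b) For $2^{d+1}\le b\le n$, some $\hf\in\fC(b)$ satisfies $\sup_{\cM}\EE\,\cE(\hf)\lesssim b^{-2s}+b\log n/n$.
\end{proposition}

\begin{proposition}[Nearly uniform densities]\label{prop.uniform}
For every $L\ge2$ there is $\hf\in\fD(L,0)$ such that $\cE(\hf)\lesssim n^{-2s/(2s+1)}\log^2n$ with probability tending to one, uniformly over the pairs in $\cM$ whose density takes values in $[1/2,2]$.
\end{proposition}

Thus the polynomial loss in Theorem \ref{thm.lower} comes from not knowing where the data are scarce.

\subsection{Case Studies of the Rates}\label{sec.cases}
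The following examples are proved in Section \ref{sec.exproof}. In the first two, $\beta\in(0,1/(2s+1))$ is fixed and $b\le n^\beta$.

\begin{example}[The depth needed for adaptivity]\label{ex.depth}
If estimators in $\fD(L_n,b)$ have risk $O(n^{-2s/(2s+1)})$ on $\cM$, then $L_n\gtrsim\log n$. If they attain this rate up to a power of $\log n$, then $L_n\gtrsim\log n/\log\log n$. No choice of features and no increase in width can replace this depth.
\end{example}

\begin{example}[The nonconvexity needed for adaptivity]\label{ex.nonconvex}
Up to a factor $\log^{2s+1}n$, the best risk on $\cM$ in $\fC(b)$ is $\max\{n^{1/(3s+1)},b\}^{-2s}$. In particular, a model class on which least squares attains $n^{-2s/(2s+1)}$ up to logarithms is not a union of $\exp(n^\beta)$ convex sets, for large $n$.
\end{example}

\begin{example}[Step functions in 1D]\label{ex.step}
Let $d=1$, $L\ge2$, $k\ge48(L+1)$ and $b\le\log n$. For large $n$ and every $\hf$ as in Theorem \ref{thm.lower}, there are a density bounded by $2$ and a step function with at most $k$ jumps, satisfying (ii) and (iii), such that
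\[
\PP\Big(\cE(\hf)\ge c_{k,L}\,n^{-\frac L{L+1}-\frac{48}k}\Big)\ge\frac12 .
\]
For large $k$, convex estimators are therefore limited to about $n^{-2/3}$. These functions are piecewise $r$-H\"older for every $r$, and the networks of \cite{LCL} learn them at the rate $n^{-2r/(2r+1)}$ up to logarithms.
\end{example}

\begin{example}[Linear estimators]\label{ex.linear}
Every estimator that is linear in $y_1,\dots,y_n$ has generalization error $\gtrsim n^{-2s/(4s+1)}$ on $\cM_{\rm ac}$, even if it depends arbitrarily on the inputs. This is the rate of Theorem \ref{thm.upper} evaluated at $L=1$.
\end{example}

\section{Proof of main results}
\label{sec.proof}

\subsection{Proof preliminaries}

\subsubsection{A family of regression problems}\label{sec.family}
Let $N,K,u$ be powers of $2^d$, where $K\ge2$ and $u=1$ is allowed. Divide $X$ into $N$ equal dyadic cubes, called \emph{groups}. Divide group $i$ into $K$ equal \emph{blocks} $B_{i,1},\dots,B_{i,K}$, and each block into $u$ equal \emph{cells}. For $\gamma\in(0,1]$, put
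\[
V=Nu,\qquad M=VK,\qquad T=n/M,\qquad m=\gamma T .
\]
Let $\nu$ be either Lebesgue measure or the \emph{grid measure}, which is uniform on the centers of the cubes obtained by cutting each cell into $(\theta+1)^d$ equal parts. In both cases each cell has mass $1/M$.

An index $S\in[K]^N$ selects one block in each group. The set $U_S=\bigcup_iB_{i,S_i}$ consists of $V$ cells. Given a sign $\epsilon_Q$ for each of these cells, define
\begin{equation}\label{eq.family}
f_S=a\sum_{\text{cells }Q\subset U_S}\epsilon_Q\chi_Q,\qquad d\rho_S=c_0\big(\gamma\chi_{U_S}+\chi_{X\setminus U_S}\big)\,d\nu .
\end{equation}
The normalizing constant $c_0\in[1,2]$ does not depend on $S$. Note that $n\rho_S(U_S)=c_0Vm$.

\begin{lemma}\label{lem.member}
There is $a>0$, depending only on $d,\theta,R,R_{\rm c}$, such that all pairs \eqref{eq.family} satisfy Assumption \ref{ass} (ii) and (iii). If $u\ge(\log_2K)^{1+1/(2s)}$, then
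\[
|f_S|_{\As}^2\le3^{2s+1}\,V^{2s}\,\|f_S\|_{\rho_S}^2 .
\]
\end{lemma}
Lemma \ref{lem.member} is proved in Appendix \ref{app.member}. We fix this $a$ from now on.

\subsubsection{Finding two compatible indices}

\begin{lemma}\label{lem.pair}
Let $\Lambda>1$, $K\ge16\Lambda$, and let $\cG\subset[K]^N$ satisfy $\#\cG\ge K^N\Lambda^{-N/4}$. Suppose that each $S\in\cG$ carries weights $e_S(i,k)\ge0$ with $\sum_{i,k}e_S(i,k)\le E$. Then there are $S,S'\in\cG$ that differ in at least $N/2$ coordinates and satisfy
\[
\sum_{i:S_i\ne S_i'}e_S(i,S_i')\le\frac{4\Lambda E}K,\qquad\sum_{i:S_i\ne S_i'}e_{S'}(i,S_i)\le\frac{4\Lambda E}K .
\]
\end{lemma}
Lemma \ref{lem.pair} is proved in Appendix \ref{app.pair}.

\subsubsection{Offset complexities}
Given inputs $x_1,\dots,x_n$, we identify a function with its vector of values and write $\ip\cdot\cdot$ and $|\cdot|$ for the Euclidean inner product and norm. For a class $\mathcal H\ni0$ and a function $\Psi\ge0$ on it with $\Psi(0)=0$, let
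\begin{equation}\label{eq.Gamma}
\Gamma(\zeta)=\sup_{h\in\mathcal H}\big\{\ip\zeta h-|h|^2-\Psi(h)\big\},\qquad\zeta\in\RR^n .
\end{equation}
All classes used below have finitely many parameters, and the suprema are measurable.

\begin{lemma}\label{lem.sym}
If $\|h\|_\infty\le B$ on $\mathcal H$, and $\zeta\sim\mathcal N(0,64B^2I_n)$ is independent of the inputs, then
\[
\EE\sup_{h\in\mathcal H}\big\{n\|h\|_\rho^2-2|h|^2-\Psi(h)\big\}\le\EE\,\Gamma(\zeta).
\]
\end{lemma}

\begin{lemma}\label{lem.offset}
Let $\mathcal H=\operatorname{span}\Phi$ and $\Psi=(n/M)^{p/2}J_p$, where $1\le M\le n$ and $0<p\le1$. For arbitrary inputs and $\zeta\sim\mathcal N(0,\varsigma^2I_n)$, we have $\EE\exp(\Gamma(\zeta)/\varsigma^2)\le e^{CM}$, where $C$ depends only on $d,\theta,p,\varsigma$.
\end{lemma}
These two lemmas are proved in Appendices \ref{app.sym} and \ref{app.offset}.

\subsection{Proof of Theorem \ref{thm.lower}}\label{sec.prooflower}
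The main step is the following bound for the family \eqref{eq.family}, with either choice of $\nu$.

\begin{proposition}\label{prop.core}
There are $\tau,\kappa\in(0,1/2)$ and $T_0\ge1$, depending only on $a$ and $\sigma$, with the following property. Suppose that $\Lambda>1$ and
\begin{equation}\label{eq.cond}
T\ge T_0,\qquad m\le\kappa T^{1/L},\qquad K\ge16\Lambda,\qquad\Lambda^{N/4}\ge n^2e^b .
\end{equation}
Let $\hf\in\fD(L,b)$, or let $L=2$ and $\hf\in\fC(b)$. Then for some pair \eqref{eq.family},
\[
\PP\big(n\,\cE(\hf)>\tau V\min\{m,K/\Lambda\}\big)\ge1/2 .
\]
\end{proposition}

\begin{proof}
We generate the samples for all $S$ from one pool of points, so that the signal in one sample is aligned with the noise in the others. We then show that one penalty cannot be accurate for many $S$ simultaneously. In this proof, $C$ depends only on $a$ and $\sigma$, and not on $\tau$ or $\kappa$. Note that $m\le\kappa\sqrt T$ and $\gamma\le1/2$.

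\medskip\noindent$\bullet$ \textbf{Coupling the samples.}
Let $\Pi_0$ and $\Pi_1$ be independent Poisson processes of pairs $(x,\xi)$, with intensities
\[
nc_0\gamma\,\nu\otimes\mathcal N(0,\sigma^2)\qquad\text{and}\qquad nc_0(1-\gamma)\,\nu\otimes\mathcal N(0,\sigma^2).
\]
We write $\Pi_j(A)$ for the points of $\Pi_j$ with $x\in A$. For a cell $Q$, the mean size of $\Pi_1(Q)$ lies in $[T/2,2T]$. Let
\[
Z_Q=\sum_{\Pi_1(Q)}\xi,\qquad\epsilon_Q=\operatorname{sign}Z_Q,
\]
using an independent fair coin when $\Pi_1(Q)$ is empty. These signs define $f_S$ for every $S$.

The sample $D_S$ consists of $\Pi_0$ and $\Pi_1(X\setminus U_S)$, with responses $y=f_S(x)+\xi$. It is ordered by independent uniform marks attached to the points. The signs in $U_S$ are independent of the pairs $(x,\xi)$ in $D_S$. Hence, given these signs and the event $\#D_S=n$, the sample $D_S$ is an i.i.d.\ sample from the problem $(f_S,\rho_S)$. On this event, let $g_S$ be the output of the estimator. Write $\ip\cdot\cdot_S$ and $|\cdot|_S$ for the Euclidean inner product and norm over the points of $D_S$.

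\medskip\noindent$\bullet$ \textbf{Good indices.}
Let $G_S$ be the event that $\#D_S=n$ and
\begin{gather}
n\|g_S-f_S\|_{\rho_S}^2+|g_S-f_S|_S^2\le\tau V\min\{m,K/\Lambda\},\label{eq.G1}\\
|\xi|_S^2\le8n\sigma^2,\qquad\sum_{\Pi_0(U_S)}(1+\xi^2)\le16(1+\sigma^2)Vm .\label{eq.G2}
\end{gather}
Given the signs and $\#D_S=n$, Markov's inequality shows that \eqref{eq.G2} fails with probability at most $1/4$.

Let $H_S$ be the following event, which concerns the points $\Pi_1(U_S)$ omitted from $D_S$:
\begin{gather}
\sum_{Q\subset U_S}\Big|\sum_{\Pi_1(Q)}\xi\,(g_S-f_S)(x)\Big|\le C\sqrt\tau\,V\sqrt T,\qquad\sum_{\Pi_1(U_S)}\big(g_S(x)^2+\xi^2\big)\le CVT,\label{eq.H1}\\
|Z_Q|\ge\sigma\sqrt T/256\quad\text{for at least $3V/4$ cells }Q\subset U_S .\label{eq.H2}
\end{gather}
We claim that, for suitable $C$ and $T_0$,
\begin{equation}\label{eq.half}
\PP(G_S\cap H_S)\ge\PP(G_S)/2 .
\end{equation}

Condition on $D_S$ and the signs in $U_S$, and suppose that $G_S$ holds. Then $h=g_S-f_S$ is a fixed function, and \eqref{eq.G1} gives $M\int_{U_S}h^2d\nu\le\tau V$. Each $\Pi_1(Q)$ with $Q\subset U_S$ has been conditioned only on $\epsilon_Q$, an event of probability $1/2$. This at most doubles the expectation of a nonnegative function of $\Pi_1(Q)$. The conditional expectations therefore satisfy
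\[
\EE\sum_{Q\subset U_S}\Big(\sum_{\Pi_1(Q)}\xi h(x)\Big)^2\le4\sigma^2TM\int_{U_S}h^2d\nu\le4\sigma^2\tau VT,\qquad
\EE\sum_{\Pi_1(U_S)}(g_S^2+\xi^2)\le CVT .
\]
By the Cauchy--Schwarz and Markov inequalities, \eqref{eq.H1} fails with probability at most $1/4$ when its constant is large enough.

By Chebyshev's inequality, $\Pi_1(Q)$ has fewer than $T/4$ points with probability at most $8/T$. Given the number of points, $Z_Q$ is Gaussian. So the conditional probability of $|Z_Q|<\sigma\sqrt T/256$ is at most $2(8/T+1/128)\le1/32$ for $T\ge1024$. Thus \eqref{eq.H2} fails with probability at most $1/8$, and \eqref{eq.half} follows.

Call $S$ \emph{good} if $G_S\cap H_S$ holds. For a good $S$, define
\[
\ell_S=|y-g_S|_S^2-|\xi|_S^2=|f_S-g_S|_S^2+2\ip\xi{f_S-g_S}_S .
\]
By \eqref{eq.G1} and \eqref{eq.G2}, $|\ell_S|\le Cn$. The \emph{label} of $S$ consists of $\lfloor\ell_S\rfloor$ and the penalty or chain that was used for $g_S$. There are at most $Cne^b$ labels. We will show that, for every realization,
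\begin{equation}\label{eq.few}
\text{fewer than $K^N\Lambda^{-N/4}$ good indices have the same label.}
\end{equation}

\medskip\noindent$\bullet$ \textbf{One fit correlates with the residual of another.}
Suppose that \eqref{eq.few} fails for some label. Apply Lemma \ref{lem.pair} to the good indices with this label, where $e_S(i,k)$ is the sum of $(g_S-f_S)^2$ over the points of $D_S$ in $B_{i,k}$, and $E=\tau VK/\Lambda$. Let $S,S'$ be the resulting pair. Write $f,g,y$ for the objects attached to $S$, and $f',g',y'$ for those attached to $S'$.

The sets $W=U_S\setminus U_{S'}$ and $W'=U_{S'}\setminus U_S$ each contain at least $V/2$ cells. Since $f=0$ on $W'$ and $f'=0$ on $W$, the lemma gives
\begin{equation}\label{eq.cross}
\sum_{\Pi_1(W')}g^2\le4\tau V,\qquad\sum_{\Pi_1(W)}g'^2\le4\tau V .
\end{equation}
From \eqref{eq.G1} and \eqref{eq.G2},
\begin{equation}\label{eq.small}
|f|_S^2+|g|_S^2+|\ip\xi f_S|\le CVm,\qquad|f'|_{S'}^2+|g'|_{S'}^2+|\ip\xi{f'}_{S'}|\le CVm .
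\end{equation}
Let $D$ be the set of pairs $(x,\xi)$ common to the two samples. The pairs in $D_S$ are $D\cup\Pi_1(W')$, and those in $D_{S'}$ are $D\cup\Pi_1(W)$. Consequently,
\begin{align*}
\Delta&:=\ip{y-g}{g'}_S-\ip\xi{g'}_{S'}\\
&=\sum_{\Pi_1(W')}\xi f'+\sum_{\Pi_1(W')}\xi(g'-f')-\sum_{\Pi_1(W')}gg'-\sum_{\Pi_1(W)}\xi g'+\sum_D(f-g)g' .
\end{align*}
The first sum equals $a\sum_{Q\subset W'}|Z_Q|$, which is at least $a\sigma V\sqrt T/1024$ by \eqref{eq.H2} for $S'$. Each of the next three has absolute value at most $C\sqrt\tau V\sqrt T$, by \eqref{eq.H1} for $S$ and $S'$, by \eqref{eq.cross} and by Cauchy--Schwarz. The last has absolute value at most $CVm\le C\kappa V\sqrt T$ by \eqref{eq.small}. For small $\tau$ and $\kappa$ we obtain
\begin{equation}\label{eq.key}
\Delta\ge c_1V\sqrt T,\qquad c_1=a\sigma/2048 .
\end{equation}
The conclusion of Lemma \ref{lem.pair} is symmetric, so we are free to exchange $S$ and $S'$.

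\medskip\noindent$\bullet$ \textbf{Contradiction for convex estimators.}
This case includes $\fD(2,b)$. The two convex sets belong to the same chain, so we may assume that the set used for $g$ contains $g'$. The projection inequality gives $|y-g|_S^2\le|y-g'|_S^2-|g-g'|_S^2$. Expanding it yields
\[
\ell_S\le|f|_S^2-|g|_S^2+2\ip\xi f_S-2\ip{y-g}{g'}_S .
\]
Also $\ell_{S'}\ge2\ip\xi{f'-g'}_{S'}$. By \eqref{eq.small} and \eqref{eq.key},
\[
\ell_S-\ell_{S'}\le CVm-2\Delta\le-c_1V\sqrt T\le-1
\]
if $\kappa$ is small and $T_0$ is large. This contradicts $\lfloor\ell_S\rfloor=\lfloor\ell_{S'}\rfloor$.

\medskip\noindent$\bullet$ \textbf{Contradiction for depth $L\ge3$.}
Put $p=2/L\le2/3$. Both fits use the same $J$, and we may assume that their regularization levels satisfy $\lambda\le\lambda'$. Both $J(g)$ and $J(g')$ are finite because $J(0)=0$. The function
\[
t\mapsto|y'-tg'|_{S'}^2+\lambda't^pJ(g'),\qquad t\ge0,
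\]
is minimal at $t=1$. Differentiating there, and comparing with $t=0$, we get
\[
2\ip{y'}{g'}_{S'}=2|g'|_{S'}^2+p\lambda'J(g'),\qquad\lambda'J(g')\le2\ip{y'}{g'}_{S'}-|g'|_{S'}^2 .
\]
It follows that $\ip{y'}{g'}_{S'}\ge0$ and
\begin{equation}\label{eq.cheap}
\lambda J(g')\le\lambda'J(g')\le\frac{|g'|_{S'}^2}{1-p}\le CVm .
\end{equation}
In particular $\ip\xi{g'}_{S'}\ge-\ip{f'}{g'}_{S'}\ge-CVm$. For small $\kappa$, \eqref{eq.key} then gives $\ip{y-g}{g'}_S\ge c_1V\sqrt T/2$. By \eqref{eq.H1} and \eqref{eq.small}, we also have $|g'|_S^2\le C_1VT$ for a constant $C_1\ge c_1$.

Now compare $g$ with $g+tg'$ on the sample $D_S$, where $t=c_1/(2C_1\sqrt T)$. Minimality of $g$, subadditivity and \eqref{eq.cheap} give
\[
\frac{c_1^2}{4C_1}V\le2t\ip{y-g}{g'}_S-t^2|g'|_S^2\le\lambda t^pJ(g')\le CT^{-1/L}Vm\le C\kappa V .
\]
This is false for small $\kappa$, with a threshold independent of $L$. We have proved \eqref{eq.few}.

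\medskip\noindent$\bullet$ \textbf{Putting all terms together.}
By \eqref{eq.half} and \eqref{eq.few}, $K^{-N}\sum_S\PP(G_S)\le Cne^b\Lambda^{-N/4}\le C/n$. The size of $D_S$ is Poisson with mean $n$ and is independent of the signs in $U_S$. It equals $n$ with probability at least $1/(3\sqrt n)$. Hence, for some $S$ and some signs, an i.i.d.\ sample of size $n$ satisfies both \eqref{eq.G1} and \eqref{eq.G2} with probability at most $C/\sqrt n$. Since $n\ge T_0$, this is at most $1/4$ for large $T_0$. So \eqref{eq.G1} holds with probability at most $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
We have $n^{1/(3s+1)}\le V_n\le n^{1/(2s+1)}$. Take $\Lambda=2$, and let $u,N,K$ be the smallest powers of $2^d$ with
\[
u\ge\omega_n,\qquad N\ge12V_n/\omega_n,\qquad K\ge32\,nV_n^{-2s-1}.
\]
For large $n$, we then have $V\asymp V_n$, $T\asymp V_n^{2s}$ and $32\le K\le n$. Moreover $N\ge\max\{12b,24\log n\}$, so $2^{N/4}\ge n^2e^b$.

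Choose $\gamma$ so that $m=\kappa'nV_n^{-2s-1}$, for a small constant $\kappa'\le1$. The definition of $V_n$ gives $nV_n^{-2s-1}\le V_n^{2s/L}\le CT^{1/L}$. Thus \eqref{eq.cond} holds if $\kappa'$ is small and $n$ is large. Since
\[
\|f_S\|_{\rho_S}^2=a^2c_0Vm/n\le C\kappa'V^{-2s},
\]
Lemma \ref{lem.member} shows that all pairs \eqref{eq.family} belong to $\cM$ for small $\kappa'$. Finally, $\min\{m,K/2\}=m$ and $Vm/n\asymp V_n^{-2s}$. Proposition \ref{prop.core} with Lebesgue measure proves (a).

For (b), use the grid measure. There are at most $Cn$ atoms, and each has expected count at least $m/(\theta+1)^d\ge c\log^2n$. By Chernoff's inequality, with probability at least $5/6$ no count exceeds twice its mean. On this event $\|h\|_n^2\le2\|h\|_\rho^2$ for all $h$, so $\cE(\hf)\le3\|\hf-f\|_\rho^2$. Proposition \ref{prop.core} now proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm.upper}}\label{sec.proofupper}
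\begin{proof}
Constants may depend on $L$ here. Since $|z+z'|^p\le|z|^p+|z'|^p$, the penalty $J$ has depth $L$. A minimizer exists because the objective is continuous and coercive in the coefficients $c_\phi$.

Put $M=nV^{-2s}$, so that $\lambda=(n/M)^{p/2}$ and $\lambda V=M$. Take $g^*$ from Lemma \ref{lem.approx}, and write $h=\hf-g^*$ and $r=g^*-f$. Then $n\|r\|_\rho^2\le CM$, $\|r\|_\infty\le C$ and $\lambda J(g^*)\le CM$.

\medskip\noindent$\bullet$ \textbf{The error at the training inputs.}
Minimality of $\hf$ and $J(h)\le J(\hf)+J(g^*)$ give
\[
|h|^2+\lambda J(h)\le2\ip\xi h-2\ip rh+2\lambda J(g^*).
\]
We have $-2\ip rh\le|h|^2/4+4|r|^2$. With $\Gamma$ as in Lemma \ref{lem.offset}, we also have $2\ip\xi h\le\frac12\big(\Gamma(4\xi)+|h|^2+\lambda J(h)\big)$. Therefore
\begin{equation}\label{eq.basic}
|h|^2+\lambda J(h)\le Y:=2\Gamma(4\xi)+16|r|^2+8\lambda J(g^*).
\end{equation}
Since $r$ is bounded, $\EE e^{c|r|^2}\le(1+2c\|r\|_\rho^2)^n\le e^{CM}$ for small $c$. Together with Lemma \ref{lem.offset}, this gives $\EE e^{cY}\le e^{CM}$. Hence $\EE Y\le CM$, and for some $C_1$,
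\begin{equation}\label{eq.tail}
\PP(Y>C_1M+t)\le e^{-M-ct},\qquad t\ge0 .
\end{equation}
In particular $\EE\|h\|_n^2\le CM/n$.

\medskip\noindent$\bullet$ \textbf{The generalization error.}
By \eqref{eq.basic} and $\lambda V=M$, we have $\|h\|_\infty\le(Y/M)^{1/p}$. Let $\Xi\ge0$ be the supremum in Lemma \ref{lem.sym} for the functions in $\operatorname{span}\Phi$ bounded by $B=C_1^{1/p}$, with $\Psi=\lambda J_p$. Lemmas \ref{lem.sym} and \ref{lem.offset} give $\EE\,\Xi\le CM$. On the event $Y\le C_1M$, we have $n\|h\|_\rho^2\le2Y+\Xi$. By \eqref{eq.tail}, the complementary event contributes at most
\[
\EE\big[(Y/M)^{2/p};\,Y>C_1M\big]\le Ce^{-M}\le CM/n
\]
to $\EE\|h\|_\rho^2$, because $M$ is a positive power of $n$. Thus $\EE\|h\|_\rho^2\le CM/n$. Adding the error of $g^*$ gives $\EE\,\cE(\hf)\le CM/n=CV^{-2s}$.
\end{proof}

\subsection{Proof of the Examples}\label{sec.exproof}

\begin{proof}[Proof of Example \ref{ex.fc}]
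We reduce an arbitrary network to width $n^2$ without changing its values on the sample or increasing its cost, following \cite{JGHG}. Let $z_k\in\RR^n$ be the outputs of the neurons of one hidden layer, and let $w_k$ be their incoming weight vectors. By Carath\'eodory's theorem for cones, there are $\alpha_k\ge0$, at most $n(n+1)/2+1\le n^2$ of them nonzero, with
\[
\sum_k\alpha_kz_kz_k^\top=\sum_kz_kz_k^\top,\qquad\sum_k\alpha_k|w_k|^2=\sum_k|w_k|^2 .
\]
Multiply the weights and bias of neuron $k$ by $\sqrt{\alpha_k}$. The old and new output matrices, with one row per neuron, satisfy $Z^\top Z=Z'^\top Z'$. So $Z=OZ'$ for a matrix $O$ of operator norm at most one. Replace the next weight matrix $W$ by $WO$, and repeat layer by layer.
\end{proof}

\begin{proof}[Proof of Examples \ref{ex.depth} and \ref{ex.nonconvex}]
Part (b) of Theorem \ref{thm.lower} also gives a bound without its extra condition, at the cost of a logarithm. Indeed, in its proof we always have $m\ge\kappa'$, so with probability at least $5/6$ no count exceeds $C\log n$ times its mean. Thus the generalization error is at least $cV_n^{-2s}/\log n$ in all cases, while the risk $\EE\,\cE(\hf)$, to which Example \ref{ex.depth} refers, is at least $cV_n^{-2s}$.

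For $b\le n^\beta$, the quantity $(b\omega_n)^{-2s}$ exceeds $n^{-2s/(2s+1)}$ by a power of $n$. Also
\[
\frac{2s}{2s+1}-\frac{2s}{2s+1+2s/L}\ge\frac{4s^2}{(2s+1)(3s+1)L}.
\]
So a risk of at most $A_nn^{-2s/(2s+1)}$, with $A_n=n^{o(1)}$, forces $n^{c/L_n}\le CA_n$. This proves Example \ref{ex.depth}, and shows that its second assertion also holds for the generalization error alone. Example \ref{ex.nonconvex}, for either error, follows from Theorems \ref{thm.lower} and \ref{thm.upper} with $L=2$ and Proposition \ref{prop.size}(b).
\end{proof}

\begin{proof}[Proof of Example \ref{ex.step}]
Let $u=1$, and let $N$ be the power of $2$ with $k/4<N\le k/2$. Then $f_S$ has at most $k$ jumps. Take $K\asymp n^{1/(L+1)}$, $\Lambda=n^{12/N}$ and $m=\kappa T^{1/L}$. Then $m\asymp K$, with constants depending on $k$. Since $12/N<48/k\le1/(L+1)$, condition \eqref{eq.cond} holds for large $n$. Proposition \ref{prop.core} gives an error of order at least $K/(\Lambda n)$.
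\end{proof}

\begin{proof}[Proof of Example \ref{ex.linear}]
This is the classical argument of \cite{DJ}. Take Lebesgue measure, $\gamma=1$, $u$ as in the proof of Theorem \ref{thm.lower}, $V\asymp n^{1/(4s+1)}$ and $K\asymp V^{2s}$. If $K/V^{2s}$ is large enough, Lemma \ref{lem.member} places the family in $\cM_{\rm ac}$. Draw $S$ and the signs uniformly. The values of $f_S$ on the cells are then centered and uncorrelated, with variance $a^2/K$. The average risk of a linear estimator depends only on these moments, so it does not change if the values are independent Gaussians. By Jensen's inequality, the Bayes risk for that prior is at least $(K/a^2+T/\sigma^2)^{-1}\asymp n^{-2s/(4s+1)}$.
\end{proof}

\section{Conclusion}
\label{sec.conclusion}
We have determined the best rates on the tree-based class $\As$, with an unknown data distribution, for penalties of each depth and for convex estimators. Each additional layer improves the best attainable exponent, and no fixed depth matches a size constraint. The adaptivity found in \cite{LCL} therefore cannot be reproduced by least squares with any fixed norm on functions.

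The penalty in Theorem \ref{thm.upper} acts on dyadic features. We do not claim that fully connected networks attain its rate; for them our result is a lower bound. The lower bound also concerns exact minimizers, with penalties taken from a list fixed in advance. It does not cover early stopping, residual connections, or penalties rescaled by the empirical distribution, as in feature standardization and batch normalization. Whether these devices restore the optimal rate at constant depth is a natural question for future work.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem.member}}\label{app.member}
\begin{proof}
Write $f=f_S$ and $\rho=\rho_S$. If $Q$ lies in a cell, then $f$ is constant on $Q$, and we take $P_Q=f\chi_Q$.

Otherwise $Q$ is a union of cells. On $Q$, the density $d\rho/d\nu$ attains its maximum on a union $Q'$ of at least half of these cells. Since $\|P_Q\|_\rho\le\|f\chi_Q\|_\rho$, we get $\int_{Q'}P_Q^2\,d\nu\le a^2\nu(Q)$. The grid in each cell determines polynomials of degree $\theta$, so for either $\nu$ we have $\int_{Q'}P_Q^2\,dx\le Ca^2\nu(Q)$.

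By compactness, there is $t_0=t_0(d,\theta)>0$ such that every polynomial of degree at most $\theta$ whose largest coefficient has modulus one exceeds $t_0$ in modulus on three quarters of $[0,1]^d$. Rescaling $Q$ shows that the coefficients of $P_Q$ are at most $C(d,\theta)a$. So (ii) and (iii) hold for small $a$.

Put $E=\|f\|_\rho^2$ and $q=2/(2s+1)$. We have $\delta_Q\le\|f\chi_Q\|_\rho$, and $\delta_Q=0$ if $Q$ lies in a cell. Hence every $Q\in\cT(f,\eta)$ is a union of cells with $\|f\chi_Q\|_\rho>\eta$. At each level $j$ down to that of the cells, the cubes that meet $U_S$ share the energy $E$ equally. Their number $k_j$ runs once through $1,2^d,\dots,V$, except that the value $N$ is repeated at most $\log_2K$ further times. Therefore
\[
\#\cT(f,\eta)\le\sum_{j:\,k_j<E/\eta^2}k_j\le2\min\{E/\eta^2,V\}+N\log_2K\cdot\chi_{\{\eta^2<E/N\}} .
\]
Since $\log_2K\le u^{1-q/2}$, we obtain $\eta^q\,\#\cT(f,\eta)\le3E^{q/2}V^{1-q/2}$. Raising this to the power $2/q=2s+1$ completes the proof.
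\end{proof}

\section{Proof of Lemma \ref{lem.pair}}\label{app.pair}
\begin{proof}
For $I\subset[N]$ and $z\in[K]^I$, let $\cG_{I,z}=\{S\in\cG:S|_I=z\}$. Choose $(I,z)$ with $\#I$ maximal subject to
\[
\#\cG_{I,z}\ge(\Lambda/K)^{\#I}\,\#\cG .
\]
The empty set qualifies. Since $\#\cG_{I,z}\le K^{N-\#I}$, we have $\#I\le N/4$.

Let $S,S'$ be independent and uniform in $\cG_{I,z}$. By maximality, $\PP(S_i=k)\le\Lambda/K$ for all $i\notin I$ and all $k$. So the expected number of agreements outside $I$ is at most $N\Lambda/K\le N/16$. The two sums in the lemma involve only $i\notin I$, and each has expectation at most $\Lambda E/K$. By Markov's inequality, with positive probability none of these three quantities exceeds four times its bound. Such a pair agrees in at most $N/2$ coordinates.
\end{proof}

\section{Proof of Lemma \ref{lem.sym}}\label{app.sym}
\begin{proof}
Write $h_i=h(x_i)$, and let $h_i'$ be the values on an independent copy of the inputs. By Jensen's inequality, we may replace $n\|h\|_\rho^2$ by $\sum_ih_i'^2$. We have
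\[
h_i'^2-2h_i^2=\tfrac32(h_i'^2-h_i^2)-\tfrac12(h_i'^2+h_i^2).
\]
Symmetrization with independent signs $\varepsilon_i$ bounds the expectation by
\[
\EE\sup_h\Big\{3\sum_i\varepsilon_ih_i^2-|h|^2-\Psi(h)\Big\}.
\]
The contraction inequality with an offset \cite[Theorem 7]{MZ} states that, for any function $F$ and any $A$-Lipschitz $\varphi$,
\[
\EE\sup_h\Big\{F(h)+\sum_i\varepsilon_i\varphi(h_i)\Big\}\le\EE\sup_h\Big\{F(h)+A\sum_i\varepsilon_ih_i\Big\}.
\]
Apply it with $\varphi(t)=3t^2$ on $[-B,B]$ and $A=8B\sqrt{2/\pi}\ge6B$. Taking $\varepsilon_i=\operatorname{sign}\zeta_i$, we have $\EE[\zeta_i\mid\varepsilon_i]=A\varepsilon_i$. Jensen's inequality completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem.offset}}\label{app.offset}
\begin{proof}
Order the inputs by a depth-first traversal of the dyadic tree, so that every dyadic cube contains a set of consecutive indices. Let $\ell_0=\lceil\log_2M\rceil$ and $\ell_1=\lceil\log_2n\rceil$. For $\ell\le\ell_1$, cut $[n]$ into consecutive intervals of length $2^{\ell_1-\ell}$, the last possibly shorter. Call this partition $\mathcal I_\ell$. It has at most $2^\ell$ members.

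Let $E_\ell\subset\RR^n$ be the space of vectors that agree on each $I\in\mathcal I_\ell$ with the values of a polynomial of degree at most $\theta$. These spaces increase, $E_{\ell_1}=\RR^n$, and $\dim E_{\ell_0}\le CM$. The orthogonal complement of $E_\ell$ in $E_{\ell+1}$ is an orthogonal sum of spaces $F_I$, $I\in\mathcal I_\ell$. Each $F_I$ has bounded dimension, and its vectors are supported on $I$ and orthogonal to polynomials there. Let $\pi_I$ be the projection onto $F_I$.

For a feature $\phi$ on a cube $Q$, we have $\pi_I\phi=0$ unless $I$ has inputs both inside and outside $Q$. This happens for at most two intervals at each level, and then $|\pi_I\phi|^2\le\#I\le2n2^{-\ell}$. Therefore
\[
\sum_{I\in\mathcal I_\ell}|\pi_Ih|^p\le2\,(2n2^{-\ell})^{p/2}J_p(h).
\]
With $\mu_\ell=\frac14(1-2^{-p/4})\,2^{(\ell-\ell_0)p/4}$, summation gives $\sum_{\ell_0\le\ell<\ell_1}\mu_\ell\sum_{I\in\mathcal I_\ell}|\pi_Ih|^p\le\Psi(h)$.

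Let $z_I=|\pi_I\zeta|$, and let $z_0$ be the norm of the projection of $\zeta$ onto $E_{\ell_0}$. Then
\[
\Gamma(\zeta)\le\frac{z_0^2}4+\sum_{\ell_0\le\ell<\ell_1}\sum_{I\in\mathcal I_\ell}\Gamma_I,\qquad\Gamma_I=\sup_{t\ge0}\big(z_It-t^2-\mu_\ell t^p\big).
\]
We have $\Gamma_I\le z_I^2/4$. A positive value requires $t<z_I$ and $z_It^{1-p}>\mu_\ell$, so $\Gamma_I=0$ unless $z_I^{2-p}>\mu_\ell$. The variables $z_0^2/\varsigma^2$ and $z_I^2/\varsigma^2$ are independent and chi-squared. Hence
\[
\EE e^{\Gamma_I/\varsigma^2}\le1+\exp\Big(-\frac{\mu_\ell^{2/(2-p)}}{8\varsigma^2}\Big)\,\EE e^{3z_I^2/(8\varsigma^2)}\le1+C\exp\big(-c\mu_\ell^{2/(2-p)}\big).
\]
Since $\mu_\ell$ grows geometrically in $\ell-\ell_0$,
\[
\log\EE e^{\Gamma(\zeta)/\varsigma^2}\le CM+C\sum_{\ell\ge\ell_0}2^\ell\exp\big(-c\mu_\ell^{2/(2-p)}\big)\le CM .\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop.size}}\label{app.size}
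\begin{proof}
Let $\mathcal F$ be a uniformly bounded class whose values on any $n$ inputs have a $1/n$-cover of size $e^H$ in the maximum norm, where $H\ge1$. Fix $g^*\in\mathcal F$, and use \eqref{eq.Gamma} with $\mathcal H=\mathcal F-g^*$ and $\Psi=0$. For a fixed vector $h$ and $\zeta\sim\mathcal N(0,\varsigma^2I_n)$, we have $\EE\exp\{2(\ip\zeta h-|h|^2)/\varsigma^2\}=1$. Summing over the cover gives $\EE\Gamma(\zeta)\le CH$.

For a minimizer up to error $1$, the argument for \eqref{eq.basic} gives $|\hf-g^*|^2\le2\Gamma(4\xi)+16|g^*-f|^2+4$. With Lemma \ref{lem.sym}, we conclude that
\begin{equation}\label{eq.oracle}
\EE\,\cE(\hf)\le C\Big(\inf_{g\in\mathcal F}\|g-f\|_\rho^2+\frac Hn\Big).
\end{equation}

(a) By \cite[Proposition 3]{Yarotsky}, each monomial of degree at most $\theta$ is approximated on $[0,1]^d$ within $1/n$ by a network $\psi_\alpha$ with $O(\log n)$ weights and layers. After clipping, its values lie in $[0,1]$. The $\ell_1$ distance to a closed box $Q'\subset Q$ is a sum of $2d$ ReLUs. As $A\to\infty$ and then $Q'\uparrow Q$, the network
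\[
\ReLU\big(\psi_\alpha(2^j(x-r_Q))-A\operatorname{dist}_1(x,Q')\big)
\]
converges boundedly and pointwise to $\psi_\alpha(2^j(x-r_Q))\chi_Q(x)$.

Use $O(V)$ such blocks in parallel, where $V=n^{1/(2s+1)}$. By Lemma \ref{lem.approx} and dominated convergence, the infimum in \eqref{eq.oracle} is $O(V^{-2s})$ for every $\rho$. A ReLU architecture with $P$ weights and $D$ layers has pseudodimension $O(PD\log P)$ \cite{BHLM}, here $O(V\log^3n)$. The logarithm of the covering number is at most $C\log n$ times the pseudodimension \cite[Theorem 12.2]{AB}. So $H\lesssim V\log^4n$.

(b) Let $V=\lfloor b/2^{d+1}\rfloor$. A tree is determined by recording, for each node, which children are present. So there are at most $2^{2^dV}+1\le e^b$ trees with at most $V$ nodes. For each of them, the piecewise polynomials on its partition with coefficients bounded by $R_{\rm c}$ form a compact convex set. Let $\mathcal F$ be the union of these sets. Least squares over $\mathcal F$ belongs to $\fC(b)$, and $H\lesssim b\log n$. Apply Lemma \ref{lem.approx} and \eqref{eq.oracle}.
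\end{proof}

\section{Proof of Proposition \ref{prop.uniform}}\label{app.uniform}
\begin{proof}
Choose $j$ with $2^{jd}\asymp n/\log^2n$, and let $\mathcal V$ be the space of piecewise polynomials of degree at most $\theta$ at level $j$. Let $\{\psi\}$ be its multiwavelet basis \cite{Alpert}, which is orthonormal for Lebesgue measure. Apart from polynomials on $X$, each $\psi$ is supported on a cube and orthogonal to polynomials there. Write $g_\psi$ for the coefficients of $g$. With $p=2/L$ and $t=\sqrt{\log n/n}$, put $J(g)=\sum_\psi|g_\psi|^p$ on $\mathcal V$ and $J=\infty$ elsewhere. Take $\lambda=Ant^{2-p}$ for a large constant $A$.

Take $g^*$ from Lemma \ref{lem.approx} with $V=n^{1/(2s+1)}$, and set it to zero on the at most $V$ cubes of level $j$ that are subdivided further. Then $g^*\in\mathcal V$, its set $I$ of nonzero coefficients has size $O(V)$, and $\|g^*-f\|_\rho^2\lesssim V\log^2n/n$.

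By \cite[Theorem 1]{CDL}, if an $L^2(\rho)$-orthonormal system of $k$ functions has sum of squares at most $\Upsilon$ everywhere, its empirical Gram matrix is within $1/2$ of the identity with probability at least $1-2ke^{-cn/\Upsilon}$. For $\mathcal V$ we have $\Upsilon\lesssim2^{jd}$. Using also Gaussian tails and Chebyshev's inequality, we see that with probability tending to one,
\[
\tfrac14\sum_\psi h_\psi^2\le\|h\|_n^2\le3\sum_\psi h_\psi^2\ \ (h\in\mathcal V),\qquad\max_\psi|\ip\xi\psi|\le C_1nt,\qquad\|g^*-f\|_n^2\lesssim\frac{V\log^2n}n .
\]
On this event, minimality gives, for $h=\hf-g^*$,
\[
\tfrac18\sum_\psi h_\psi^2\le2\|g^*-f\|_n^2+2C_1t\sum_\psi|h_\psi|+At^{2-p}\Big(\sum_{\psi\in I}|h_\psi|^p-\sum_{\psi\notin I}|h_\psi|^p\Big).
\]
For large $A$ and all real $z$, we have $2C_1t|z|-At^{2-p}|z|^p\le z^2/16$ and $2C_1t|z|+At^{2-p}|z|^p\le z^2/16+Ct^2$. Hence $\sum_\psi h_\psi^2\lesssim V\log^2n/n$, which proves the claim.
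\end{proof}

\end{document}
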